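# Targeted sampling from massive directed graphs with one-way access

Claude

*Autonomous unpublished manuscript*

## Abstract

A crawler of a directed social graph can often list the accounts that a node follows, but can only count the accounts that follow it. This paper asks how much such a crawler must read to find a sample with a high in-and-out ratio. The answer depends on the imbalance $\beta$ of the target community, the largest ratio between the two directions of a cut inside it. Let the target have volume at most $k$ and in-and-out ratio $1-\phi$, and let the rest of the graph be arbitrary. We give a deterministic crawler that, from most seeds, finds a sample with ratio $1-O(\phi)$ in time $k^{O(\beta)}$. If the target is well connected, a second pass recovers almost all of it. The exponent $\Theta(\beta)$ for attaining ratio $1-O(\phi)$ is optimal. Even when $\phi$ is polynomially small and degrees are bounded, every one-way crawler can need $k^{\Omega(\beta/\log\beta)}$ queries to exceed ratio $1/3$, whereas nearly linear work suffices with two-way access. On the same graphs, personalized PageRank never exceeds ratio $1/2$, whatever the teleportation constant, in-degree regularization, and sample size.

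## 1 Introduction

Targeted sampling starts from a seed node and tries to collect a small community without reading the massive graph around it. Chen, Zhang and Rohe (2020) do this on Twitter with personalized PageRank (PPR). Their crawler has an unusual view of the graph. It follows edges only forward, by downloading friend lists, and it adjusts the PPR vector with follower counts. They compare the resulting samples by the *in-and-out ratio*, the fraction of a sample's edge endpoints that belong to edges inside the sample. This ratio penalizes incoming and outgoing edges equally, yet friend lists and follower counts are enough to evaluate it.

Their theory concerns block models, and the ratio appears only as an empirical score. This suggests a question that seems not to have been asked. A one-way crawler can *evaluate* the in-and-out ratio. Can it *optimize* the ratio, at a cost that depends only on the target?

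If follower lists were also available, one could ignore directions and use undirected local clustering (Spielman and Teng, 2004; Andersen et al., 2006; Oveis Gharan and Trevisan, 2012; Kwok and Lau, 2012; Cui et al., 2026). These methods take time nearly linear in the volume of the target. Stronger guarantees hold for well-connected targets (Zhu et al., 2013; Orecchia and Zhu, 2014; Kapralov and Kochetkova, 2026). All of them traverse edges in both directions.

For directed graphs, Andersen et al. (2008) analyze PPR with a conductance weighted by the stationary distribution. That is a different objective, since stationary weights can be exponentially far from edge counts. The Cheeger inequalities of Lau et al. (2023) do count edges, but their algorithms are global. Forward search can locally detect a set with few outgoing edges (Chechik et al., 2017; Forster et al., 2020), but it controls neither incoming edges nor the ratio of boundary to volume. The cost of one-way access has been studied for property testing (Bender and Ron, 2002; Czumaj et al., 2016; Peng and Wang, 2023) and for estimating the size of a graph (Kanade et al., 2017). This paper determines that cost for local clustering.

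### 1.1 An illustrative example

Consider a community with two groups. Many edges point from the first group to the second. The only routes back are a few long chains of accounts, and each account on a chain also follows one outsider. The chains carry few edges, so the community has a high in-and-out ratio. A two-way crawler can ignore them and move back and forth between the groups.

A one-way crawler has to use the chains. If the outsiders look like chain members, it must guess at every link, and the wrong guesses multiply. Longer chains can be hidden when the two directions are more imbalanced. Theorem 2 makes this example precise, and Theorem 1 shows that no target is essentially harder.

### 1.2 Main contributions

The paper provides (a) a one-way crawler with a guarantee on the in-and-out ratio and (b) lower bounds for all one-way crawlers.

**(a)** The crawler needs only an upper bound $k$ on the volume of the target and an upper bound $\beta$ on its imbalance. Nothing is assumed about degrees or about the graph outside the target.

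> *From most seeds, $k^{O(\beta)}$ forward steps find a sample whose boundary fraction is within a constant factor of the target's.*

The constant factor does not depend on $\beta$. When the target is well connected, the crawl supports a degree-adjusted ranking that recovers the target itself.

**(b)** Any constant-factor guarantee requires an exponent linear in $\beta$. Almost the same exponent is needed for a far weaker guarantee.

> *A community can have in-and-out ratio $1-k^{-\Omega(1/\log\beta)}$ and still look like a tree to every one-way crawler with $k^{c\beta/\log\beta}$ queries.*

Thus the gap between one-way and two-way access is polynomial for each fixed $\beta$, and the degree of the polynomial is unbounded.

Section 2 sets up the access model. Section 3 presents the crawler and its guarantees. Section 4 gives the lower bounds, and Section 5 discusses what remains open. All proofs are in Appendix A.

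## 2 Preliminaries

Let $G=(V,E)$ be a directed graph without loops or parallel edges. The set $V$ may be infinite, but every degree $d_v=d_v^{\rm in}+d_v^{\rm out}$ is finite and positive. Let $e(S,T)$ count the edges from $S$ to $T$. For a finite nonempty set $S$, define

$$\mathrm{vol}(S)=\sum_{v\in S}d_v,\qquad \partial^+S=e(S,V\setminus S),\qquad \partial S=\partial^+S+e(V\setminus S,S),\qquad \phi(S)=\frac{\partial S}{\mathrm{vol}(S)}.$$

Write $x_+=\max(x,0)$. Logarithms are natural unless a base is shown. For finitely supported $h\ge0$, we use the co-area identities

$$\int_0^\infty\partial\{h>\theta\}\,d\theta=\sum_{(x,y)\in E}|h(x)-h(y)|,\qquad \int_0^\infty\mathrm{vol}\{h>\theta\}\,d\theta=\sum_x d_xh(x).\tag{1}$$

### 2.1 One-way crawlers and the in-and-out ratio

The in-and-out ratio of $S$ is

$$\frac{2e(S,S)}{\mathrm{vol}(S)}=1-\phi(S).$$

A *one-way crawler* starts with the name of a seed $s$. It sees the in-degree and out-degree of every node whose name it knows. It may *read* any such node, which returns the list of its out-neighbors. Names and list orders are arbitrary. The returned sample must consist of nodes that were read. The upper bounds below charge for every edge and all computation. The lower bounds charge only one query per node read.

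The PPR vector with teleportation constant $\alpha\in(0,1)$ is

$$p_v=\alpha\sum_{t\ge0}(1-\alpha)^tP^t(s,v),$$

where $P$ moves to a uniformly random out-neighbor. Chen et al. (2020) take the $n$ reachable nodes with the largest values of $p_v$ (PPR), of $p_v/d_v^{\rm in}$ (aPPR), or of $p_v/(d_v^{\rm in}+\tau)$ with $\tau>0$ (rPPR).

### 2.2 Balanced targets

The following notion of balance is that of Ene et al. (2016), applied only inside the target.

**Definition 1.** Let $\beta\ge1$. A finite set $C$ is *$\beta$-balanced* if $e(T,C\setminus T)\le\beta\, e(C\setminus T,T)$ for all $T\subseteq C$. For an integer $k\ge3$, a *$(k,\beta)$-target* is a $\beta$-balanced set with $\mathrm{vol}(C)\le k$ and $\partial C\ge1$. A *random seed* is drawn from $\pi_v=d_v/\mathrm{vol}(C)$, $v\in C$.

Every strongly connected set is $\beta$-balanced for some $\beta$. Within a block of the directed degree-corrected block model, the expected value of $e(T,C\setminus T)$ is proportional to $\theta^{\rm out}(T)\,\theta^{\rm in}(C\setminus T)$. Hence the population block is $r^2$-balanced if all ratios $\theta_v^{\rm in}/\theta_v^{\rm out}$ lie in $[1/r,r]$.

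We use balance through the circulation theorem.

**Proposition 1** (Hoffman, 1960). *A set $C$ is $\beta$-balanced if and only if the edges inside $C$ have weights $w_e\in[1,\beta]$ such that incoming and outgoing weights are equal at every node of $C$.*

The crawler does not know these weights. They appear only in the analysis.

## 3 One-Way Crawling with Flows

### 3.1 The saturation crawl

A random walk sends its mass wherever the edges lead, and they may lead to the few exits of the target. Algorithm 1 instead limits how much can pass through any edge.

Each node $v$ can hold $d_v$ tokens. It is *full* when it holds that many, and it is read at that moment. Each edge carries an integer flow $f_e\in[0,k]$. An edge $e=(x,y)$ gives a *residual arc* $x\to y$ if $f_e<k$, and a residual arc $y\to x$ if $f_e>0$. The algorithm keeps a set $W$ of *frozen* nodes and the number $\sigma_v$ of tokens that have entered the graph at $v$.

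> **Algorithm 1: Saturation crawl**
>
> **Require:** seed $s$ with $d_s\le k$, and parameters $k,\beta$.
>
> **Initialize** $W=\emptyset$, with no tokens and no flow. Set $N=\lceil200\beta k\log k\rceil$.
>
> **Subroutine** Offer$(y)$. Search from $y$ along residual arcs, expanding only full nodes.
> - If a non-full node is reached (possibly $y$), send one unit of flow along a simple path to it, leave a token there, and increase $\sigma_y$ by one.
> - Otherwise, add all reached nodes to $W$.
>
> **Round 0.** Repeat Offer$(s)$ until $s\in W$.
>
> **Rounds $1,\dots,N$.** At the start of the round, compute $n_y=e(W,y)+\lceil\sigma_y/k\rceil$ for each $y\notin W$ with $e(W,y)\ge1$. Then call Offer$(y)$ exactly $n_y$ times for each such $y$.
>
> **Return:** the set $F_s$ of full nodes.

Ties are broken by any fixed rule. An edge with positive flow has a full tail, so it has already been seen. The algorithm therefore needs no follower lists.

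The ingredients have precedents. Local augmenting paths in directed graphs are used by Chechik et al. (2017) and Forster et al. (2020). Multiplying mass against sinks proportional to degree appears in the capacity releasing diffusion of Wang et al. (2017). The rule that feeds the boundary of $W$ is modeled on weak inverse mean curvature flow (Huisken and Ilmanen, 2001).

**Lemma 1** (Cost of the crawl). *Algorithm 1 runs in time $k^{O(\beta)}$, and $\mathrm{vol}(F_s)\le4k^{400\beta+2}$.*

Let $t(v)$ be the round in which $v$ is frozen, with $t(v)=N$ if it is never frozen. Define the *arrival time* and its maximum possible value by

$$u_s(v)=t(v)\log(1+1/k),\qquad R=N\log(1+1/k)\ge100\beta\log k.$$

Then $u_s(s)=0$, and $u_s(v)<R$ implies $v\in F_s$. The next lemma says that arrival times cannot rise much inside a region with few exits.

**Lemma 2** (Smoothness of arrival times). *For every finitely supported $g:V\to[0,\infty)$,*

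$$\sum_{(x,y)\in E}g(y)\left(e^{(u_s(y)-u_s(x))_+}-1\right)\le2\sum_{(x,y)\in E}\big(g(x)-g(y)\big)_++\frac3k\sum_yd_yg(y).$$

### 3.2 A guarantee for the in-and-out ratio

For a target $C$ and a seed $s\in C$, define

$$\phi^*(s)=\min\{\phi(S):\emptyset\ne S\subseteq F_s\cap C\}.$$

**Theorem 1** (One-way local clustering). *Let $C$ be a $(k,\beta)$-target in any directed graph, and let $s$ be a random seed. Then, for every $\psi>0$,*

$$\mathbb P\big(\phi^*(s)>\psi\big)\le\frac{10\,\phi(C)}{\psi}.$$

Three remarks explain the result.

(i) The subset of $F_s$ with the highest in-and-out ratio can be computed from friend lists and follower counts. Indeed, maximizing $2e(S,S)-\lambda\,\mathrm{vol}(S)$ over $S\subseteq F_s$ is a minimum cut problem, and one searches over $\lambda$ (Lang and Rao, 2004). So in time $k^{O(\beta)}$, with probability at least $1-\eta$, the crawler returns a sample with ratio at least $1-10\phi(C)/\eta$.

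(ii) The algorithm uses neither $\phi(C)$ nor $\eta$, and its exponent does not depend on them.

(iii) Lemma 2 controls only increases of $u_s$ along edges, whereas the ratio also counts incoming edges. The proof handles this by treating all seeds together. Matrix scaling turns the functions $e^{-u_s/(12\beta)}$ into a partition of unity on $C$. The scaling factor at a node does not depend on the seed, so its contribution cancels against the circulation of Proposition 1.

### 3.3 Recovery of a well-connected target

The best subset of $F_s$ need not be the target itself. To identify the target, suppose it has *inner conductance* at least $\Phi\in[1/k,1]$, meaning that

$$e(T,C\setminus T)+e(C\setminus T,T)\ge\Phi\min\{\mathrm{vol}(T),\mathrm{vol}(C\setminus T)\}\quad\text{for all }T\subseteq C.$$

The *two-way walk* stays put with probability $1/2$. Otherwise it crosses a uniformly random incident edge, in either direction. Its transition probabilities between nodes that have been read are known to a one-way crawler.

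> **Algorithm 2: One-way recovery**
>
> **Require:** seed $s$ and parameters $k,\beta,\Phi$.
>
> 1. Compute $F=\bigcup\{F_y:y\in F_s,\ d_y\le k\}$ with Algorithm 1.
> 2. Compute the sub-probability distribution $\mu$ of the two-way walk from $s$ after $\lceil12\Phi^{-2}\log k\rceil$ steps, killed when it leaves $F$.
>
> **Return:** $\hat C=\{v:\mu_v/d_v\ge1/(2k)\}$.

**Corollary 1** (Recovery). *Let $C$ be a $(k,\beta)$-target with inner conductance at least $\Phi$. Algorithm 2 runs in time $k^{O(\beta)}$, and for a random seed,*

$$\mathbb E\,\frac{\mathrm{vol}(\hat C\,\triangle\, C)}{k}=O\!\left(\frac{\phi(C)\log k}{\Phi^2}\right).$$

*The implied constant in the error bound is absolute.*

If $k$ is within a constant factor of $\mathrm{vol}(C)$, the relative error vanishes whenever $\phi(C)=o(\Phi^2/\log k)$. This is the type of gap condition that Zhu et al. (2013) use for undirected graphs.

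## 4 The Price of One-Way Access

In this section $G$ is random and $C$ is a fixed set of its nodes. The stated properties of $C$ hold for every outcome. A crawler may be randomized and may know the distribution of $G$. Limits are taken as $k\to\infty$.

**Theorem 2** (The exponent is linear in $\beta$). *Let $0<\varphi\le1$ and $\beta\ge16/\varphi$. For infinitely many $k$, there is a random graph with a $(k,\beta)$-target $C$ such that $\phi(C)\le\varphi$ and the following holds. For any seed in $C$ and any one-way crawler with at most $k^{\varphi\beta/14}$ queries, with probability $1-o(1)$, every nonempty set $S$ of read nodes has $\phi(S)\ge1/12$.*

Take $\varphi=1/(13\Lambda)$ for a constant $\Lambda\ge1$. Then achieving $\phi(S)\le\Lambda\phi(C)$ with probability $1/2$ requires $k^{\Omega(\beta)}$ queries. Together with Theorem 1, the complexity is $k^{\Theta(\beta)}$ for every fixed $\Lambda\ge20$ and all large $\beta$.

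Theorem 2 needs $\varphi\beta$ to be large. One might expect the difficulty to disappear when the target is almost closed. The next theorem shows that it does not.

**Theorem 3** (Almost closed targets remain hard). *There are constants $c>0$ and $\beta_0$ with the following property. For every $\beta\ge\beta_0$ and infinitely many $k$, there is a random graph of maximum degree $18$ with a $(k,\beta)$-target $C$ satisfying*

$$\phi(C)\le k^{-c/\log\beta},$$

*such that, for every seed in $C$:*

*(a) for any one-way crawler with at most $k^{c\beta/\log\beta}$ queries, with probability $1-o(1)$, every nonempty set of read nodes has in-and-out ratio at most $1/3$;*

*(b) with probability $1-o(1)$, the exact PPR, aPPR and rPPR samples have in-and-out ratio at most $1/2$, simultaneously for all $\alpha$, $\tau$ and $n$.*

The construction gives each node a hidden height. Few nodes are high, and only the highest have exits, but almost all forward walks climb. The main difficulty is to keep follower counts from revealing the height while keeping the target balanced.

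The graphs contain infinite trees outside $C$. For the query bounds, these can be cut off beyond the crawler's budget to give finite graphs.

## 5 Discussion

Friend lists and follower counts suffice for local clustering in time polynomial in the target's volume. The imbalance of the target determines the degree of the polynomial.

Several limitations remain. The constants in the exponents are far from practical, and no empirical claim is made for Algorithm 1. The lower bounds are worst-case results for large $\beta$. They do not conflict with the good performance of PPR that Chen et al. (2020) report on Twitter. They also do not impose the inner conductance assumption of Corollary 1.

Two questions seem most natural. When $\phi(C)\to0$ and any fixed ratio is acceptable, the results place the optimal exponent between $\Omega(\beta/\log\beta)$ and $O(\beta)$. Which is correct? At the other end, does the exponent tend to one as $\beta\to1$?

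## Appendix A Technical Proofs

### A.1 Proof of Lemma 1

Let $z_v\le d_v$ be the number of tokens held at $v$. Every offer preserves

$$\sigma_v=z_v+\sum_{(v,y)\in E}f_{(v,y)}-\sum_{(x,v)\in E}f_{(x,v)}.\tag{2}$$

At all times, every node of $W$ is full and no residual arc leaves $W$. A failed search adds a set with both properties. A successful path ends at a non-full node, so it cannot visit $W$, and it changes no edge incident to $W$.

Consequently, edges leaving $W$ carry flow $k$ and edges entering $W$ carry none. Summing (2) over $W$ gives $\sigma(W)\ge k\,\partial^+W$.

Let $\Sigma=\sum_v\sigma_v=\sum_vz_v$. After round 0, (2) gives $\Sigma\le d_s+kd_s\le2k^2$. The number of offers in a later round, in terms of the state at its start, is at most

$$2\partial^+W+\sigma(V\setminus W)/k\le2\Sigma/k.$$

Hence, at the end,

$$\mathrm{vol}(F_s)\le\Sigma\le2k^2(1+2/k)^N\le4k^{400\beta+2}.$$

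Each search examines only edges whose tail is full. So both the number of searches and the cost of each are $k^{O(\beta)}$. ∎

### A.2 Proof of Lemma 2

Let $W_j$ and $\sigma^{(j)}$ denote the state after round $j$. Fix $y$. For $1\le j<t(y)$, every offer at $y$ in round $j$ succeeded, because a failure would freeze $y$. Thus

$$\sigma_y^{(j)}\ge(1+1/k)\,\sigma_y^{(j-1)}+e(W_{j-1},y).$$

If $e(W_{j-1},y)=0$, then $y$ has received no offer and both sides are zero.

An in-neighbor $x$ contributes to the last term in the final $a_x=(t(y)-1-t(x))_+$ of these rounds. Solving the recurrence gives

$$\sigma_y\ge k\sum_{x:(x,y)\in E}\big((1+1/k)^{a_x}-1\big).$$

Also,

$$e^{(u_s(y)-u_s(x))_+}-1\le(1+1/k)^{a_x+1}-1\le2\big((1+1/k)^{a_x}-1\big)+1/k.$$

Therefore the left side of the lemma is at most $\sum_yg(y)(2\sigma_y+d_y)/k$. By (2),

$$\sum_yg(y)\sigma_y=\sum_yg(y)z_y+\sum_{(x,y)\in E}f_{(x,y)}\big(g(x)-g(y)\big)\le\sum_yd_yg(y)+k\sum_{(x,y)\in E}\big(g(x)-g(y)\big)_+.$$

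Combining the two bounds proves the lemma. ∎

### A.3 Proof of Theorem 1

Let $Z=\{s\in C:\phi^*(s)>\psi\}$, and assume $Z\ne\emptyset$. We show that $\psi\,\mathrm{vol}(Z)\le10\,\partial C$.

**(a) A partition of unity.** For $x\in C$, let $\iota(x)=x$ if $x\in Z$, and let $\iota(x)$ be a new symbol $*$ otherwise. Let $I$ be the range of $\iota$, and set $m_i=\mathrm{vol}(\iota^{-1}(i))$ for $i\in I$. Put $u_*\equiv0$, so that $u_{\iota(x)}(x)=0$ for all $x\in C$. Let $\kappa=12\beta$.

Sinkhorn's theorem (1967) states that a matrix with positive entries can be scaled, by positive row and column factors, to any positive row and column sums with equal totals. Apply it to the $I\times C$ matrix with entries $d_xe^{-u_i(x)/\kappa}$. We obtain $a_i,b_x>0$ such that $g_i(x)=a_ib_xe^{-u_i(x)/\kappa}$ satisfies

$$\sum_{i\in I}g_i(x)=1\quad(x\in C),\qquad\sum_{x\in C}d_xg_i(x)=m_i\quad(i\in I).\tag{3}$$

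Extend each $g_i$ by zero outside $C$.

**(b) The functions $g_s$ sit at early arrival times.** Multiply the identity $u_i(x)/\kappa=\log a_i+\log b_x-\log g_i(x)$ by $d_xg_i(x)$, and sum over $i\in I$ and $x\in C$. By (3), the first two terms contribute

$$\sum_im_i\log a_i+\sum_xd_x\log b_x=\sum_xd_x\log g_{\iota(x)}(x)\le0.$$

For the last term, set $q_s=k^{-2}$ for $s\in Z$ and $q_*=1-1/k$. Since $\sum_iq_i\le1$, Gibbs' inequality at each $x$ bounds its contribution by

$$\sum_im_i\log\frac1{q_i}=2\,\mathrm{vol}(Z)\log k+\mathrm{vol}(C\setminus Z)\log\frac k{k-1}\le3\,\mathrm{vol}(Z)\log k.$$

Here the second summand is at most $1$, because $\mathrm{vol}(C\setminus Z)\le k-1$. Hence

$$\sum_{s\in Z}\sum_xd_xg_s(x)u_s(x)\le36\beta\,\mathrm{vol}(Z)\log k\le\tfrac12R\,\mathrm{vol}(Z).\tag{4}$$

**(c) The circulation removes the scaling factors.** For an edge $e=(x,y)$ inside $C$, let $\delta_i=u_i(y)-u_i(x)$ and $\gamma_e=\log b_x-\log b_y$. Then

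$$\log\frac{g_i(x)}{g_i(y)}=\gamma_e+\frac{\delta_i}\kappa.$$

Define

$$A_e=\sum_ig_i(x)(\delta_i)_+,\qquad B_e=\sum_ig_i(x)(-\delta_i)_+,\qquad D_e=\sum_ig_i(x)\left(\log\frac{g_i(x)}{g_i(y)}\right)_+.$$

Let $A,B,D$ be their sums over all edges inside $C$.

By (3), $(g_i(x))_i$ and $(g_i(y))_i$ are probability vectors. Their relative entropy is nonnegative, so

$$\gamma_e+(A_e-B_e)/\kappa\ge0.$$

This gives $B_e\le\kappa\gamma_e+A_e$. It also gives $(\gamma_e)_+\le\gamma_e+A_e/\kappa$, and thus

$$D_e\le(\gamma_e)_++A_e/\kappa\le\gamma_e+2A_e/\kappa.$$

Let $w$ be the circulation of Proposition 1. Then $\sum_ew_e\gamma_e=0$. Multiply the bounds on $B_e$ and $D_e$ by $w_e\in[1,\beta]$ and sum. Since $A_e,B_e,D_e\ge0$,

$$B\le\beta A,\qquad D\le2\beta A/\kappa=A/6.\tag{5}$$

**(d) Lemma 2 gives a reverse inequality.** For $a,b>0$ and $\delta\ge0$,

$$(a-b)_+\le a\left(\log\frac ab\right)_+,\qquad a\delta\le a\left(\log\frac ab\right)_++b(e^\delta-1).\tag{6}$$

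The first inequality follows from $\log r\ge1-1/r$. The second is clear if $a\le b$. If $r=a/b>1$, it follows from $e^\delta\ge r(1+\delta-\log r)$.

Apply the second inequality with $a=g_s(x)$, $b=g_s(y)$ and $\delta=(\delta_s)_+$. Then apply Lemma 2 to $g_s$ for each $s\in Z$. The index $*$ contributes nothing to $A$, so

$$A\le D+2\sum_{s\in Z}\sum_{(x,y)\in E}\big(g_s(x)-g_s(y)\big)_++\frac3k\mathrm{vol}(Z).$$

In the double sum, edges inside $C$ contribute at most $D$, by (6). Each edge leaving $C$ contributes at most $1$, by (3). Other edges contribute nothing. Thus

$$A\le3D+2\partial^+C+3\le A/2+5\,\partial C.$$

With (5), we conclude that

$$A\le10\,\partial C,\qquad B\le10\beta\,\partial C,\qquad D\le\tfrac53\,\partial C.\tag{7}$$

**(e) Rounding.** For $s\in Z$, let $h_s=g_s\cdot(1-u_s/R)$. This function is nonnegative and is supported in $F_s\cap C$. By (3) and (4),

$$\sum_{s\in Z}\sum_xd_xh_s(x)\ge\tfrac12\mathrm{vol}(Z).$$

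On an edge $e=(x,y)$ inside $C$,

$$|h_s(x)-h_s(y)|\le|g_s(x)-g_s(y)|+g_s(x)|\delta_s|/R.$$

By (3) and (6), $\sum_i|g_i(x)-g_i(y)|=2\sum_i(g_i(x)-g_i(y))_+\le2D_e$. On an edge with exactly one end in $C$, we have $\sum_s|h_s(x)-h_s(y)|\le1$. Using (7) and $R\ge100\beta$,

$$\sum_{s\in Z}\sum_{(x,y)\in E}|h_s(x)-h_s(y)|\le2D+\frac{A+B}R+\partial C\le5\,\partial C.$$

For $s\in Z$ and $\theta>0$, the level set $S=\{h_s>\theta\}$ lies in $F_s\cap C$, so $\partial S\ge\psi\,\mathrm{vol}(S)$. Integrating with (1) and summing over $s$ gives $\psi\,\mathrm{vol}(Z)/2\le5\,\partial C$. ∎

### A.4 Proof of Corollary 1

The running time follows from Lemma 1 and $\Phi\ge1/k$. Write $\phi=\phi(C)$, and extend $\pi$ by zero outside $C$. Every $v\in\hat C\triangle C$ has $|\mu_v-\pi_v|\ge d_v/(2k)$. Hence

$$\mathrm{vol}(\hat C\triangle C)\le2k\|\mu-\pi\|_1\le4k.$$

We may therefore assume $40\phi<\Phi$, and it suffices to bound $\mathbb E\|\mu-\pi\|_1$. The definition of inner conductance gives, for nonempty $S\subseteq C$,

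$$\phi(S)\le\psi<\Phi\quad\Longrightarrow\quad\pi(C\setminus S)\le\psi/\Phi.\tag{8}$$

We first find a fixed set $U$ that is usually contained in $F$. By Theorem 1, the set $Y=\{y\in C:\phi^*(y)\le40\phi\}$ has $\pi(Y)\ge3/4$. For $y\in Y$, let $S_y$ attain $\phi^*(y)$, and define

$$\chi=\frac1{\pi(Y)}\sum_{y\in Y}\pi_y\mathbf 1_{S_y}.$$

Since $\partial S_y\le40\,\partial C$, identity (1) gives $\theta\in(1/2,3/4)$ such that $U=\{\chi>\theta\}$ has $\partial U\le160\,\partial C$. By (8) and Markov's inequality, $\pi(C\setminus U)\le160\phi/\Phi$.

Each $x\in U$ belongs to $F_y$ for a set of $y$ of $\pi$-measure greater than $3/8$. By Theorem 1 and (8) with $\psi=\Phi/4$, we have $\pi(C\setminus F_s)\le1/4$ with probability at least $1-40\phi/\Phi$. On that event $U\subseteq F$.

Now consider the two-way walk that stays put whenever it selects an edge with an end outside $C$. It is lazy and reversible, with stationary distribution $\pi$ and conductance at least $\Phi/2$. The spectral gap of such a chain is at least half its squared conductance (Sinclair and Jerrum, 1989). So its distribution $\mu'$ after $t=\lceil12\Phi^{-2}\log k\rceil$ steps from $s$ satisfies

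$$\|\mu'-\pi\|_1\le\pi_s^{-1/2}e^{-t\Phi^2/8}\le1/k\le\phi.$$

Couple this walk with the killed walk of Algorithm 2. They agree if $U\subseteq F$, $s\in U$, and the walk never selects a boundary edge of $U$ from inside $U$. Since $s\sim\pi$, stationarity bounds the probability of such a selection at each step by $\partial U/(2\,\mathrm{vol}(C))\le80\phi$. Therefore

$$\mathbb E\|\mu-\pi\|_1\le\phi+2\big(200\phi/\Phi+80t\phi\big)=O(\phi\log k/\Phi^2).\qquad∎$$

### A.5 A lemma for the lower bounds

Both constructions use the same device. A *plan* has finitely many positions $0,1,\dots$. For each position $i$, it prescribes:

- a positive in-degree;
- either zero or two *forward* edges to position $i+1$;
- some number of *back* edges to one specified position.

A *template* is a finite directed multigraph whose nodes have positions. Its nodes follow the plan, except that forward edges may be missing and in-degrees may be too small.

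Suppose that at most $K\ge2$ directed walks of length at most $\ell$ start at any template node. Suppose also that every walk of length $\ell$ uses at least $\ell'$ forward edges. Build $G$ as follows.

1. Take a random lift (Amit and Linial, 2002). Replace each template node by $K^3$ copies, and each edge by an independent uniform perfect matching between the copies. Call this node set $C$.
2. Supply each missing forward edge by attaching a new infinite out-tree that follows the plan.
3. Bring every in-degree up to its prescribed value with new followers that have no other edges.
4. Give the nodes independent uniform names in $[0,1]$. In each list, put the two forward edges first, in an order decided by an independent fair coin.

A walk that leaves $C$ never returns. Call $s\in C$ *good* if the walks in $C$ from $s$ of length at most $\ell$ have distinct endpoints.

**Lemma 3.** *Each $s\in C$ is good with probability at least $1-2/K$. For any one-way crawler that starts at $s$ and makes at most $q$ queries, with probability at least $1-2/K-qK2^{-\ell'}$, no two edges leaving read nodes have the same head.*

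*Proof.* Expose the walks from $s$ in breadth-first order, stopping at the first repeated node. Each new head is uniform among at least $K^3-K$ unmatched copies, of which at most $K$ have been seen. So a repeat has probability at most $K^2/(K^3-K)\le2/K$.

Condition on a lift in which $s$ is good. Names can be generated in order of discovery, so condition also on that sequence of names and on the crawler's coins. The *address* of a walk from $s$ is the sequence of list indices that it follows.

Consider the ideal run, in which every list follows the plan and consists of distinct, previously unseen nodes. This run reads a fixed sequence of at most $q$ addresses, which does not depend on the coins in step 4.

A given walk of length $\ell$ in $C$ visits distinct nodes and uses at least $\ell'$ forward edges. It therefore matches the first $\ell$ entries of a given address with probability at most $2^{-\ell'}$. So, except with probability $qK2^{-\ell'}$, no address read in the ideal run begins with $\ell$ steps in $C$.

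On that event, every address discovered in the ideal run takes at most $\ell$ steps in $C$. Distinct such addresses have distinct endpoints, because $s$ is good and each exit has its own tree. By induction on the queries, the real run equals the ideal run. ∎

### A.6 Proof of Theorem 2

Let $m=\lfloor\beta/2\rfloor\ge8$ and $L=\lfloor4m\varphi\rfloor$. Then $L\ge2\beta\varphi-5\ge\beta\varphi\ge16$.

**The graph.** The plan has positions $0,\dots,L$. Each position $i<L$ has two forward edges, and position $L$ has two back edges to position $0$. The in-degree is $2$ at position $0$ and $1$ elsewhere. The template has one node per position, with one forward edge missing at each $i<L$.

For a large integer $H$, Lemma 3 applies with $\ell=H(L+1)$, $\ell'=HL$ and $K=4^H\ge(\ell+1)2^H$. Let $G_0$ be the resulting graph.

Form $G$ by replacing each edge into a position-$0$ node with $m$ two-edge paths through new *middle* nodes, which get independent uniform names. The graph $G$ has no parallel edges. Let $C$ consist of the lifted nodes and the middle nodes between them. Then

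$$\mathrm{vol}(C)=(8m+3L)K^3,\qquad\partial C=LK^3.$$

So $\phi(C)\le\varphi$, and $\mathrm{vol}(C)\le k:=2^{7H}$ for large $H$. Weight $2m$ on forward edges and weight $1$ on the other edges give a circulation on $C$. Hence $C$ is $\beta$-balanced.

**The crawl.** Let $q=2^{HL/2}=k^{L/14}\ge k^{\varphi\beta/14}$. A crawler on $G$ with $q$ queries can be simulated on $G_0$ with $q+1$ queries. Reading a middle node reveals only a node on its parent's list in $G_0$. If the seed is a middle node, the simulation starts by reading its parent.

By Lemma 3, with probability $1-o(1)$, the edges of $G_0$ leaving read nodes have distinct heads. Assume this event.

Let $S$ be a nonempty set of read nodes of $G$, and let $S_0$ be its non-middle nodes. Let $n_0,n_1,n_2$ count the nodes of $S_0$ at position $0$, at positions $1,\dots,L-1$, and at position $L$. In $G$,

$$\mathrm{vol}(S_0)=(2m+2)n_0+3n_1+(2m+1)n_2.$$

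In $G_0$, the set $S_0$ contains at most $n_1+n_2$ forward edges. It contains at most $\min(n_0,2n_2)\le\frac23(n_0+n_2)$ back edges. Let $e_0$ count the forward edges and two-edge paths of $G$ that these edges represent. Then

$$3e_0\le2mn_0+3n_1+(2m+3)n_2\le\tfrac{19}{17}\mathrm{vol}(S_0).$$

So $\mathrm{vol}(S_0)-2e_0\ge\mathrm{vol}(S_0)/4$. The left side counts the forward edges and inserted two-edge paths with exactly one end in $S_0$. Each of them contributes to $\partial S$.

The middle nodes adjacent to $S_0$ have total volume at most $2\,\mathrm{vol}(S_0)$. If $S$ has $j$ other middle nodes, these add $2j$ to both its boundary and its volume. Thus

$$\phi(S)\ge\frac{\mathrm{vol}(S_0)/4+2j}{3\,\mathrm{vol}(S_0)+2j}\ge\frac1{12}.\qquad∎$$

### A.7 Proof of Theorem 3

Choose $\beta_0$ so that $L=\lfloor\beta/1300\rfloor\ge4096$. Let $H\ge3$ tend to infinity, and set

$$\ell=HL,\qquad K=L^{11H},\qquad k=L^{35H}.$$

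Since $L\ge4096$,

$$K4^H\le2^{\ell/4},\qquad k\le2^{\lfloor\ell/8\rfloor}.\tag{9}$$

**The plan.** The positions are $0,\dots,\ell$. Let $\rho_i=2$ if $i$ is a positive multiple of $L$, and $\rho_i=1$ otherwise. Position $i$ has in-degree $4\rho_i$. It has two forward edges if $i<\ell$, and $4\rho_i$ back edges to position $i-L$ if $i\ge L$. Thus in-degrees are $4$ or $8$, and out-degrees lie between $2$ and $10$.

**The template.** For each position $i$ and height $h\in\{0,\dots,H\}$, create a cell $(i,h)$ with $2^{3+2H-\lfloor i/L\rfloor-h}$ nodes. Each node in this cell has:

- one *flat* edge to $(i+1,h)$, if $i<\ell$;
- one *rising* edge to $(i+1,h+1)$, if $i<\ell$ and $h<H$;
- $4\rho_i$ back edges to $(i-L,(h-1)_+)$ if $i>L$, or to $(0,h)$ if $i=L$.

Flat and rising edges are the forward edges. The rising edge is missing at height $H$.

Spread each class of edges evenly over its receiving cell. For $i\ge1$, a node in $(i,h)$ then receives the following edges.

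| Source cell | Edges received | Condition |
|---|---|---|
| $(i-1,h)$ | $\rho_i$ | always |
| $(i-1,h-1)$ | $2\rho_i$ | $h\ge1$ |
| $(i+L,h+1)$ | $\rho_i$ | $h<H$ and $i\le\ell-L$ |
| $(i+L,0)$ | $2\rho_i$ | $h=0$ and $i\le\ell-L$ |

A node at position $0$ receives $4$ edges. All these numbers are integers, and every cell has at least $8$ nodes. So each class can be realized as a simple biregular bipartite graph.

The in-degree never exceeds $4\rho_i$, and it equals $4\rho_i$ unless $h=H$ or $i>\ell-L$. Build $G$ and $C$ as in Section A.5. The required walk counts are verified below.

**Size and boundary.** The template has between $8L4^H$ and $32L4^H$ nodes. Hence $\mathrm{vol}(C)\le576L4^HK^3\le k$.

Boundary edges touch only cells with $h=H$ or $i>\ell-L$. These cells contain at most $48L2^H$ template nodes. Degrees in $C$ lie in $[6,18]$, so

$$\phi(C)\le18\cdot2^{-H}=18\,k^{-1/(35\log_2L)}.$$

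**Balance.** View each class of edges as an arc between cells. Assign each arc a directed cycle through it, as follows.

- For a back arc, return by $L$ forward steps. The first is rising if the height dropped, and all other steps are flat.
- For the flat arc into $(i,h)$, use the cycle of the back arc out of $(\max(i,L),h)$.
- For the rising arc out of $(i,h)$, continue flat to position $\max(i+1,L+1)$ and take the back arc. If $i\ge1$, go flat to $(i,h)$. If $i=0$, go flat to $(L,h)$ and then back to $(0,h)$.

Each cycle is simple and spans at most $L+2$ consecutive positions and two consecutive heights. So its cells have sizes within a factor $8$ of each other, and its arcs have edge counts within a factor $64$. Moreover, any arc lies on the cycles of at most $9(2L+3)$ arcs.

Around each arc's cycle, send flow equal to the number of edges in that arc. Divide the total flow on each arc equally among its edges. By biregularity, this is a circulation on the template, with weights between $1$ and $576(2L+3)\le\beta$. It lifts to $C$, so $C$ is $\beta$-balanced.

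**Walk counts.** Consider a template walk of length at most $\ell$. Positions stay in $[0,\ell]$, so it takes at most $2\ell/L=2H$ back steps. Heights stay in $[0,H]$, so it takes at most $3H$ rising steps. Thus at most $5H$ steps are not flat, and each has at most $9$ choices. The number of such walks from a given node is at most

$$(\ell+1)\sum_{j\le5H}\binom\ell j9^j\le(\ell+1)(9eL/5)^{5H}\le K.$$

Hence Lemma 3 applies with $\ell'=\ell-2H$.

**Part (a).** Let $q=2^{\ell/2}=k^{L/(70\log_2L)}$. By Lemma 3 and (9), the edges leaving read nodes have distinct heads, except with probability $2/K+2^{-\ell/4}=o(1)$. In that case every set $S$ of read nodes has $e(S,S)\le|S|$ and $\mathrm{vol}(S)\ge6|S|$. Its in-and-out ratio is at most $1/3$.

**Part (b).** Assume that $s$ is good, which has probability $1-o(1)$. Fix any $\alpha,\tau,n$, and let $S$ be one of the three samples. Call a reachable node of $C$ *deep* if its distance from $s$ is at least $\ell$.

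Suppose $S$ has no deep node. A reachable node outside $C$ has only one reachable in-neighbor. A node of $C$ has at most one in-neighbor in $S$, because $s$ is good. So $e(S,S)\le|S|$, and the ratio is at most $1/3$.

Suppose instead that $S$ contains a deep node $v$. Out-degrees are at least $2$. So, from any start, the random walk stays in $C$ for $\ell$ steps with probability at most $K2^{-\ell}\le2^{-3\ell/4}$. Every walk from $s$ to $v$ stays in $C$ and has length at least $\ell$. Thus

$$p_v\le\alpha(1-\alpha)^\ell\sum_{t\ge\ell}2^{-(3\ell/4)\lfloor t/\ell\rfloor}\le\alpha(1-\alpha)^\ell\cdot2\ell\,2^{-3\ell/4}.$$

The walks in $G$ of length $\lfloor\ell/8\rfloor$ from $s$ have distinct endpoints, and by (9) there are at least $k$ of them. Each endpoint $x$ satisfies

$$p_x\ge\alpha(1-\alpha)^\ell10^{-\ell/8}\ge\alpha(1-\alpha)^\ell2^{-\ell/2}>2p_v.$$

The divisors $d^{\rm in}+\tau$ of reachable nodes differ by at most a factor $2$, for every $\tau\ge0$. So all these endpoints outrank $v$ under each of the three scores, and $|S|\ge k$. Therefore

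$$e(S,S)\le|S|+e(C,C)\le|S|+k/2\le\tfrac32|S|.$$

Since $\mathrm{vol}(S)\ge6|S|$, the ratio is at most $1/2$.

Finally, $L=\Theta(\beta)$, so the bounds on $q$ and $\phi(C)$ have the stated form for a small absolute constant $c$ and all large $H$. ∎
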